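\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FH}{\mathcal{FH}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\Gb}{\overline{G}}

\title{Flipped Huber noise is more peaked than Gaussian:\\
A short proof of its privacy guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The flipped Huber mechanism of Muthukrishnan and Kalyani achieves differential
privacy with noise that has a Laplace centre and Gaussian tails. Its authors gave
an exact condition for $(\epsilon,\delta)$-differential privacy in one dimension
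and a sufficient condition in $K$ dimensions. We give short, self-contained proofs
of both. The flipped Huber density is a Gaussian density multiplied by an even
weight that decreases away from the origin. Hence, every linear combination of the
noise coordinates is more peaked, in the sense of Birnbaum, than its Gaussian
counterpart, and the $K$-dimensional theorem follows from one Gaussian integral.
The argument also shows that the term involving the $\ell_1$-sensitivity can be
deleted from that theorem, which strengthens it.
\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ifferential} privacy (DP) limits how much the distribution of a
published statistic may depend on one record \cite{dwork}. A numerical statistic
is usually protected by adding noise, and a noise distribution becomes usable once
we know which of its parameters meet a given $(\epsilon,\delta)$.

In this article, we revisit this question for the flipped Huber noise introduced by
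Muthukrishnan and Kalyani \cite{mk}. Our main target is their sufficient condition
in $K$ dimensions \cite[Theorem~8]{mk}, which takes up most of their analysis. We
also prove their exact condition in one dimension \cite[Theorem~3]{mk}.

\subsection{Prior works}

Balle and Wang \cite{bw} determined the exact privacy profile of the Gaussian
mechanism. For a scalar query and symmetric log-concave noise, the worst event is
a half-line, which leads to an exact condition; see Vinterbo \cite[Lemma~1]{vint}
and Dong, Roth and Su \cite[Proposition~A.3]{drs}. For vector queries,
non-Gaussian noise is often calibrated numerically, by iterated integration
\cite{sk} or by Monte Carlo bounds \cite{zhang}. The flipped Huber mechanism is
discussed in recent work on noise design \cite{lsw}, but we know of no proof of
its closed-form condition other than the one in \cite{mk}.

That proof computes the privacy loss piecewise, bounds it by an affine function of
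the noise, and treats the two tails of this function separately. The upper tail is
handled through sub-Gaussianity, which comes from an Orlicz integral involving the
imaginary error function. The lower tail is handled through Esseen's inequality
and stochastic domination by a shifted Gaussian.

Our main tool is Birnbaum's peakedness order \cite{birn}. Lemma~\ref{lem:birn} and
the device of replacing one summand at a time are his. The affine bound in
Lemma~\ref{lem:affine} is from \cite[Appendix~C]{mk}, and the expectation formula
\eqref{eq:H} is standard \cite{smm,cks}. All of these are proved below.

\subsection{Motivation}

Written as a difference of two probabilities, the privacy profile calls for two
estimates in opposite directions. However, it is also the expectation of one
increasing function of the privacy loss, so a single comparison should suffice.
The parameter restriction in \cite[Theorem~8]{mk} says precisely that, after the
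affine bound, only positive values of a linear combination of the noise contribute
to this expectation. On the positive half-line, a more peaked symmetric variable
has the smaller tail.

\subsection{Contributions}

We prove the $K$-dimensional theorem by one comparison with Gaussian noise. The
piecewise privacy loss, the sub-Gaussianity estimate and the whole lower-tail
analysis are not needed, and no outside theorem takes their place. The resulting
condition is stronger and does not involve the $\ell_1$-sensitivity. The proof
also bypasses three steps of the original argument that are not justified as
written (Section~\ref{sec:disc}). In one dimension, we follow the known half-line
argument, in a form that reduces the theorem to a substitution.

\subsection{Basic notations}

We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and
$[a]_+=a\vee0$. The variable $Z$ is standard normal, with density $\phi$ and
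survival function $Q$. Bold letters are vectors in $\RR^K$. Throughout,
$\epsilon\ge0$.

\subsection{Organization of the paper}

Section~\ref{sec:back} fixes the definitions, and Section~\ref{sec:fh} compares
flipped Huber noise with Gaussian noise. The two theorems are proved in
Section~\ref{sec:theory}. Section~\ref{sec:app} contains consequences and
comments, and Section~\ref{sec:conc} concludes.

\section{Background and essential definitions}\label{sec:back}

\begin{definition}[$(\epsilon,\delta)$-DP \cite{dwork}]
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$\PP\{\mathcal M(\mathcal D)\in\mathcal E\}
-e^\epsilon\,\PP\{\mathcal M(\mathcal D')\in\mathcal E\}\le\delta$
for all measurable $\mathcal E$ and all datasets $\mathcal D,\mathcal D'$ that
differ in one record.
\end{definition}

An additive mechanism answers an $\RR^K$-valued query $f$ with
$f(\mathcal D)+\bT$, where $\bT$ has a positive density $g_{\bT}$. Let $\bd$ range
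over the differences $f(\mathcal D)-f(\mathcal D')$ of neighbouring datasets. The
sensitivities are $\Delta_p=\sup_{\bd}\|\bd\|_p$ and $\Delta=\Delta_\infty$, and
we assume $0<\Delta<\infty$. The privacy loss is
$\zeta_{\bd}(\bt)=\log\big(g_{\bT}(\bt)/g_{\bT}(\bt+\bd)\big)$.

The difference of probabilities in the definition is the integral of
$g_{\bT}(\bt)-e^\epsilon g_{\bT}(\bt+\bd)$ over $\mathcal E-f(\mathcal D)$. It is
largest when this is the set on which the integrand is positive, and it then equals
\begin{equation}\label{eq:H}
H_{\bd}(\epsilon)
=\int\big[g_{\bT}(\bt)-e^\epsilon g_{\bT}(\bt+\bd)\big]_+\,\mathrm d\bt
=\EE\Big(\big[1-e^{\epsilon-\zeta_{\bd}(\bT)}\big]_+\Big).
\end{equation}
Thus, the mechanism is $(\epsilon,\delta)$-DP if and only if its \emph{privacy
profile} $\sup_{\bd}H_{\bd}(\epsilon)$ is at most $\delta$.

\section{Flipped Huber mechanism}\label{sec:fh}

\subsection{Flipped Huber distribution}

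\begin{definition}[Flipped Huber noise \cite{mk}]
For $\alpha\ge0$ and $\gamma>0$, the distribution $\FH(\alpha,\gamma^2)$ has density
\[
g(t)=\frac{e^{\alpha^2/2\gamma^2}}{\gamma\,\omega}\,e^{-\rho_\alpha(t)/\gamma^2},
\qquad
\rho_\alpha(t)=\begin{cases}\alpha|t|,&|t|\le\alpha,\\
(t^2+\alpha^2)/2,&|t|>\alpha,\end{cases}
\]
with normalizing factor
$\omega=2\sqrt{2\pi}\,Q\big(\frac\alpha\gamma\big)
+\frac{4\gamma}{\alpha}\sinh\frac{\alpha^2}{2\gamma^2}$
\textup{(}$\omega=\sqrt{2\pi}$ if $\alpha=0$\textup{)}. In the flipped Huber
mechanism, the coordinates $T_1,\dots,T_K$ of $\bT$ are independent with density $g$.
\end{definition}

Dividing the output by $\gamma$ replaces $(\alpha,\gamma,\Delta_p)$ by
$(\alpha/\gamma,1,\Delta_p/\gamma)$ and changes neither $\omega$ nor the privacy
profile. \emph{We therefore take $\gamma=1$ wherever $\gamma$ is not displayed.}

Let $w(t)=[\alpha-|t|]_+$ and $A=\sqrt{2\pi}/\omega$. The two pieces of the
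definition merge into
\begin{equation}\label{eq:tent}
2\rho_\alpha(t)=t^2+\alpha^2-w(t)^2,
\qquad\text{that is,}\qquad
g(t)=A\,e^{w(t)^2/2}\,\phi(t).
\end{equation}
Integrating the last identity gives $A\le1$, with strict inequality if $\alpha>0$.

\subsection{Peakedness of flipped Huber noise}

Following \cite{birn}, we call $X$ \emph{more peaked} than $Y$, and write
$X\preceq Y$, if $\PP\{|X|>a\}\le\PP\{|Y|>a\}$ for every $a\ge0$. Integrating over
the level sets of $u$, we then have
\begin{equation}\label{eq:order}
\EE\,u(|X|)\le\EE\,u(|Y|)
\quad\text{for every continuous non-decreasing }u:[0,\infty)\to[0,\infty).
\end{equation}

\begin{lemma}[Birnbaum]\label{lem:birn}
Let $V$ be independent of $X$ and of $Y$, with a continuous even density $v$ that
is non-increasing on $[0,\infty)$. If $X\preceq Y$, then $X+V\preceq Y+V$.
\end{lemma}

\begin{proof}
Fix $a\ge0$. The function $u(y)=\PP\{|y+V|>a\}$ is even, and
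$u'(y)=v(a-y)-v(a+y)\ge0$ for $y\ge0$ because $|a-y|\le a+y$. Now apply
\eqref{eq:order}.
\end{proof}

\begin{lemma}\label{lem:peak}
For every $\bd\in\RR^K$, we have $\bd^\top\bT\preceq\|\bd\|_2\,Z$.
\end{lemma}

\begin{proof}
By \eqref{eq:tent}, $g/\phi$ is non-increasing on $[0,\infty)$, so $g-\phi$ can
change sign there only from positive to negative. Since
$\int_0^\infty(g-\phi)=0$, it follows that $\int_a^\infty(g-\phi)\le0$ for all
$a\ge0$. That is, $T_i\preceq Z$.

Discard the zero coordinates of $\bd$. Put $S_j=\sum_{i\le j}d_iT_i$ and
$N_j=\sum_{i\le j}d_iZ_i$, where the $Z_i$ are standard normal, independent of
each other and of $\bT$. Then $S_1\preceq N_1$. If $S_{j-1}\preceq N_{j-1}$,
Lemma~\ref{lem:birn}, first with $V=d_jT_j$ and then with the Gaussian
$V=N_{j-1}$, gives
\[
S_j=S_{j-1}+d_jT_j\;\preceq\;N_{j-1}+d_jT_j\;\preceq\;N_{j-1}+d_jZ_j=N_j .
\]
The last of the sums $N_j$ is distributed as $\|\bd\|_2Z$.
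\end{proof}

\section{Theoretical analysis}\label{sec:theory}

The two subsections below are independent of each other. We abbreviate
\[
\delta_{\mathcal N}(\epsilon)
=Q\Big(\frac{\gamma\epsilon}{\Delta_2}-\frac{\Delta_2}{2\gamma}\Big)
-e^\epsilon Q\Big(\frac{\gamma\epsilon}{\Delta_2}+\frac{\Delta_2}{2\gamma}\Big),
\]
which is the privacy profile of Gaussian noise of variance $\gamma^2$ \cite{bw}.

\subsection{Necessary and sufficient condition in one dimension}

Here $K=1$ and $\Delta_2=\Delta$. Put
\[
B=\frac{e^{\alpha^2/2}}{\alpha\omega},\qquad
s_\pm=\sqrt{2(\epsilon\pm\alpha\Delta)}\mp\alpha,\qquad
\nu_1=\tfrac12[\Delta-\alpha]_+^2+\alpha\Delta,\qquad
\nu_2=\tfrac12\Delta^2+\alpha\Delta .
\]
If $\alpha=0$, the cases below that involve $B$ are empty.

\begin{theorem}[{\cite[Theorem~3]{mk}}]\label{thm:one}
For $K=1$ and $\gamma=1$, the flipped Huber mechanism is $(\epsilon,\delta)$-DP
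exactly when $\delta\ge\delta^{(1)}_{\FH}(\epsilon)$, where
\begin{equation}\label{eq:one}
\delta^{(1)}_{\FH}(\epsilon)=
\begin{cases}
1-A+A\,\delta_{\mathcal N}(\epsilon),
 &0\le\epsilon<\tfrac12\Delta^2-\alpha\Delta,\\[2pt]
\tfrac12(1-e^\epsilon)+B\big(1+e^\epsilon-2e^{(\epsilon-\alpha\Delta)/2}\big),
 &0\le\epsilon<\alpha\big((2\alpha-\Delta)\wedge\Delta\big),\\[2pt]
\tfrac12+B\big(1-e^{\alpha(s_+-\Delta)}\big)-e^\epsilon A\,Q(s_+),
 &\tfrac12\big((2\alpha)\vee\Delta\big)^2-\alpha\Delta\le\epsilon<\nu_1,\\[2pt]
\tfrac12-B\big(1-e^{\alpha(\Delta-s_-)}\big)-e^\epsilon A\,Q(s_-),
 &\nu_1\le\epsilon<\nu_2,\\[2pt]
A\,\delta_{\mathcal N}(\epsilon),&\epsilon\ge\nu_2 .
\end{cases}
\end{equation}
For general $\gamma$, replace $\alpha$ and $\Delta$ by $\alpha/\gamma$ and
$\Delta/\gamma$.
\end{theorem}

\begin{proof}
Integrating $g$ gives the survival function
\begin{equation}\label{eq:surv}
\Gb(t)=\tfrac12-B(1-e^{-\alpha t})\ \ (0\le t<\alpha),\qquad
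\Gb(t)=A\,Q(t)\ \ (t\ge\alpha),\qquad
\Gb(-t)=1-\Gb(t).
\end{equation}
Since $H_{-d}=H_d$ and $H_0=0$, we may take $d>0$. As $\rho_\alpha$ is convex,
$\zeta_d(t)=\rho_\alpha(t+d)-\rho_\alpha(t)$ is non-decreasing, and it runs
continuously from $-\infty$ to $\infty$. Hence, $g(t)-e^\epsilon g(t+d)$ is
non-positive to the left and non-negative to the right of any root of
$\zeta_d(t)=\epsilon$. Therefore,
\[
H_d(\epsilon)=\max_t\big\{\Gb(t)-e^\epsilon\,\Gb(t+d)\big\},
\]
and every such root is a maximizer. The expression in braces is continuous and
increasing in $d$, so $\sup_dH_d=H_\Delta$. The profile is thus
\begin{equation}\label{eq:root}
\Gb(t)-e^\epsilon\,\Gb(s),\qquad\text{for any $t$ and $s=t+\Delta$ with }\
\rho_\alpha(s)-\rho_\alpha(t)=\epsilon .
\end{equation}
We can look for $s$ in $[\Delta/2,\infty)$, where $s\ge|t|$. The positions of $t$
and $s$ determine the equation:
\begin{center}
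\begin{tabular}{llll}
\toprule
Position & Interval of $s$ & $\rho_\alpha(s)-\rho_\alpha(t)$ & Root $s$\\
\midrule
$t<-\alpha$ & $[\Delta/2,\ \Delta-\alpha)$ & $\Delta s-\Delta^2/2$
 & $\epsilon/\Delta+\Delta/2$\\
$t<0,\ s<\alpha$ & $[\Delta/2,\ \alpha\wedge\Delta)$ & $\alpha(2s-\Delta)$
 & $\epsilon/(2\alpha)+\Delta/2$\\
$-\alpha\le t<0,\ s\ge\alpha$ & $[\alpha\vee(\Delta-\alpha),\ \Delta)$
 & $(s+\alpha)^2/2-\alpha\Delta$ & $s_+$\\
$0\le t<\alpha\le s$ & $[\alpha\vee\Delta,\ \alpha+\Delta)$
 & $(s-\alpha)^2/2+\alpha\Delta$ & $s_-$\\
$t\ge\alpha$ & $[\alpha+\Delta,\ \infty)$ & $\Delta s-\Delta^2/2$
 & $\epsilon/\Delta+\Delta/2$\\
\bottomrule
\end{tabular}
\end{center}
The only values left out are $s\in[\Delta,\alpha)$, where the loss is the constant
$\alpha\Delta$, already attained at $s=\alpha$. Evaluating at the endpoints shows
that the third column maps each interval onto the corresponding range of
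$\epsilon$ in \eqref{eq:one}. (In the third row, both are empty if
$\alpha\ge\Delta$.) Substituting the roots and \eqref{eq:surv} in \eqref{eq:root}
gives the five lines of \eqref{eq:one}.
\end{proof}

\subsection{Sufficient condition in higher dimensions}

Now let $K$ be arbitrary, and put $\cR=\alpha^2-[\alpha-\Delta]_+^2$. The affine
bound of \cite{mk} can be read off from \eqref{eq:tent}.

\begin{lemma}\label{lem:affine}
If $\|\bd\|_\infty\le\Delta$, then
$\zeta_{\bd}(\bt)\le\bd^\top\bt+\frac12\big(\|\bd\|_2^2+K\cR\big)$ for all $\bt$.
\end{lemma}

\begin{proof}
By \eqref{eq:tent},
\[
\zeta_{\bd}(\bt)=\bd^\top\bt+\tfrac12\|\bd\|_2^2
+\tfrac12\sum_{i=1}^K\big(w(t_i)^2-w(t_i+d_i)^2\big).
\]
The numbers $w(t_i)$ and $w(t_i+d_i)$ lie in $[0,\alpha]$ and differ by at most
$\Delta$. Among the subintervals of $[0,\alpha]$ of length at most $\Delta$, the
square function increases most on $\big[[\alpha-\Delta]_+,\alpha\big]$, where it
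increases by $\cR$.
\end{proof}

The first assertion of the next theorem is \cite[Theorem~8]{mk}, and the second
strengthens it.

\begin{theorem}\label{thm:K}
Let
\[
x_\pm=\frac{\gamma\epsilon}{\Delta_2}
\pm\Big(\frac{\Delta_2}{2\gamma}+\frac{K\cR}{2\gamma\Delta_2}\Big)
\qquad\text{and}\qquad
\theta=\gamma\,Q^{-1}\Big(\frac1\omega\sqrt{\frac\pi2}\Big).
\]
If $K\cR\le2\gamma^2\epsilon-\Delta_2^2$ and
\begin{equation}\label{eq:cond}
Q(x_-)-e^\epsilon\,Q\Big(x_++\frac{\theta\Delta_1}{\gamma\Delta_2}\Big)\le\delta,
\end{equation}
then the flipped Huber mechanism in $K$ dimensions is $(\epsilon,\delta)$-DP. The
same is true with $\theta$ replaced by $0$.
\end{theorem}

\begin{proof}
Take $\gamma=1$. Since $\theta=Q^{-1}(A/2)\ge0$, it is enough to show that
$H_{\bd}(\epsilon)\le Q(x_-)-e^\epsilon Q(x_+)$ for each difference $\bd$.

The first hypothesis says that $x_-\ge0$. Hence, the non-decreasing function
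$u(y)=[1-e^{\Delta_2x_--y}]_+$ vanishes for $y\le0$, and so
$\EE\,u(X)=\frac12\EE\,u(|X|)$ for every symmetric $X$.
Lemma~\ref{lem:affine} gives
$\epsilon-\zeta_{\bd}(\bT)\ge\Delta_2x_--\bd^\top\bT$, and Lemma~\ref{lem:peak}
gives $\bd^\top\bT\preceq\Delta_2Z$. By \eqref{eq:H} and \eqref{eq:order},
\begin{equation}\label{eq:main}
H_{\bd}(\epsilon)\le\EE\,u(\bd^\top\bT)\le\EE\,u(\Delta_2Z)
=\int_{x_-}^\infty\big(1-e^{-\Delta_2(z-x_-)}\big)\phi(z)\,\mathrm dz .
\end{equation}
The integral can only grow if $\Delta_2$ in the exponent is replaced by
$k=x_+-x_-\ge\Delta_2$. Completing the square then yields
\[
H_{\bd}(\epsilon)\le Q(x_-)-e^{k(x_-+k/2)}\,Q(x_+).
\]
Finally, $k(x_-+k/2)=k\epsilon/\Delta_2\ge\epsilon$.
\end{proof}

\section{Application and discussions}\label{sec:app}

Nothing in this section is needed for the proofs above.

\subsection{Flipped Huber under composition}

Composition is handled in \cite{mk} through zero concentrated DP \cite{bs}. In our
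notation, an additive mechanism is $(\xi,\eta)$-zCDP if
$\EE\,e^{\lambda\zeta_{\bd}(\bT)}\le e^{\lambda(\xi+(\lambda+1)\eta)}$ for all
$\lambda>0$ and all differences $\bd$. The same two lemmas give this guarantee.

\begin{corollary}[{\cite[Section~VI-A]{mk}}]
In $K$ dimensions, flipped Huber noise provides $(\xi,\eta)$-zCDP with
$\xi=K\cR/(2\gamma^2)$ and $\eta=\Delta_2^2/(2\gamma^2)$.
\end{corollary}

\begin{proof}
Take $\gamma=1$. By symmetry, Lemma~\ref{lem:peak} and \eqref{eq:order},
$\EE\,e^{\lambda\bd^\top\bT}=\EE\cosh(\lambda\bd^\top\bT)
\le\EE\cosh(\lambda\Delta_2Z)=e^{\lambda^2\eta}$.
By Lemma~\ref{lem:affine}, $\zeta_{\bd}(\bT)\le\bd^\top\bT+\xi+\eta$.
\end{proof}

\subsection{Discussions}\label{sec:disc}

\subsubsection{A sharper condition}
The integral in \eqref{eq:main} equals $\delta_{\mathcal N}(\epsilon-\xi)$. Thus,
whenever $\epsilon\ge\xi+\eta$, the mechanism is
$\big(\epsilon,\delta_{\mathcal N}(\epsilon-\xi)\big)$-DP. In this range it can be
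calibrated as a Gaussian mechanism with budget $\epsilon-\xi$, using only $\Delta$
and $\Delta_2$.

\subsubsection{The parameter restriction}
The hypothesis $x_-\ge0$ cannot be dropped from Theorem~\ref{thm:K}. Take
$K=\gamma=1$ and $\alpha>0$, fix $x<-\alpha$, and let $\Delta\to\infty$ with
$\epsilon=\Delta x+(\Delta^2+\alpha^2)/2$. For large $\Delta$ we have $x_-=x$, so
\eqref{eq:cond} holds with $\delta=Q(x)$. However, the first line of
\eqref{eq:one} applies, and the true profile tends to $1-A+A\,Q(x)>Q(x)$.

\subsubsection{Steps of the original proof}
Three steps in \cite{mk} need more than is written there. The proof of its Lemma~2
asserts the monotonicity of an expression in the imaginary error function without
deriving it. The proof of its Lemma~5 infers the exact Gaussian tail bound from
sub-Gaussianity, which is not valid in general: a random sign $X$ has proxy
variance $1$, but $\PP\{X>\frac12\}=\frac12>Q(\frac12)$. The proof of its Lemma~7
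stochastically orders two Gaussians whose variances may differ, in which case
their distribution functions cross. Our Lemma~\ref{lem:peak} supplies both the
sub-Gaussianity and the tail bound for flipped Huber noise, and \eqref{eq:H} makes
the third step unnecessary. The theorem therefore stands as it was stated.

\section{Conclusions}\label{sec:conc}

We proved both $(\epsilon,\delta)$-DP guarantees of the flipped Huber mechanism
from elementary facts. In $K$ dimensions, the argument rests on two properties of
the weight $g/\phi$. It decreases away from the origin, which makes the noise more
peaked than Gaussian, and its logarithm has bounded increments, which makes the
privacy loss nearly affine. Together they bound the privacy profile by a shifted
Gaussian profile on the whole range of parameters covered by the original theorem.

\end{document}
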